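# The sequential quadratic Hamiltonian method may have no strong accumulation point for a smooth parabolic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Breitenbach and Borzì for the sequential quadratic Hamiltonian (SQH) method concerns strong accumulation points of the iterates, whose existence it leaves open. It is shown that there may be none. The setting is distributed control of the one-dimensional heat equation with constant control bounds. For every choice of the parameters of the method, a non-convex control cost of class $C^\infty$, a continuous target and a bounded measurable initial guess are constructed such that the SQH iterates converge weakly, while no subsequence converges in $L^1$. On a part of the space-time cylinder, the iterates follow a sequence of Rademacher functions of increasing frequency. An example of the same kind is obtained for the proximal gradient method with any sufficiently small fixed step size. The costs in these examples are constant on an interval, and it is proved that SQH iterates can converge weakly without converging strongly only if the cost is affine on some interval.

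**Keywords** – Parabolic optimal control, sequential quadratic Hamiltonian method, proximal gradient method, weak and strong convergence, counterexample

**MSC** – 49M05, 49K20, 65K10

## 1 Introduction

Pointwise minimisation of the Hamiltonian is a classical way of computing optimal controls [10]. A quadratic penalty on the update was added in [13] and analysed further in [4]. Building on these works, Breitenbach and Borzì [5] introduced the sequential quadratic Hamiltonian (SQH) method for parabolic control problems. It freezes the state during each sweep and adapts the weight of the penalty by a test of sufficient decrease.

Two convergence results are proved in [5]. For lower semi-continuous control costs, the objective decreases and the differences of consecutive iterates tend to zero in $L^2$ [5, Theorem 4.1]. For continuously differentiable costs, and weights bounded away from zero, every accumulation point in the norm of $L^q$ satisfies the first-order optimality condition [5, Theorem 4.2]. Under box constraints, however, the admissible set is compact only in the weak topology. To turn the second result into a convergence statement, one would have to show that strong accumulation points exist.

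The SQH update is here a proximal gradient step, and the same difficulty has been studied for that method. For an $L^0$ cost combined with a positive $L^2$ cost, Wachsmuth [14] proved that weak accumulation points are strong ones. For more general non-convex costs, Natemeyer and Wachsmuth [11] derived conditions satisfied by weak accumulation points and obtained strong convergence under additional assumptions. One may hope that such assumptions are unnecessary for the heat equation, because different points of the domain interact only through the adjoint state, which ranges over a compact set of continuous functions.

The purpose of this work is to show that they cannot simply be dropped. For the heat equation on an interval, and for any parameters of the SQH method, we construct a $C^\infty$ cost, a target and an initial guess for which the iterates have no strong accumulation point. Hence the conclusion of [5, Theorem 4.2] can be empty although its hypotheses on the cost and the weights hold. The cost depends on the parameters of the method. The initial guess is specially constructed, and we do not claim that the behaviour persists when it is perturbed.

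Two groups of earlier examples are related to ours. Hundal [9] showed that alternating projections, and therefore projected gradient iterations, may converge only weakly; see [3] for a recent development. These examples rest on specially designed convex cones, whereas we have constant pointwise bounds and a prescribed differential equation. Closer to our setting is the non-local gradient flow $\partial_t u=-f(u)+\int f(u)$. Ball and Şengül [2] proved that its orbits are precompact in $L^2$, and Park and Pego [12] showed that they need not converge. From [12] we take the idea of storing future events in initial values that lie on an unstable branch of the nonlinearity. The non-convergent orbits in [12] are precompact. We are not aware of an earlier example in which such an iteration for the heat equation, with a cost depending on the control value alone, loses all strong accumulation points.

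In Section 2, we state the control problem and the SQH scheme. In Section 3, we prescribe the weights and run the iteration backwards. It then preserves the order in a nested family of spaces of odd functions, and we use this to lead it from a fine square wave to a coarse one. Obtaining an infinite orbit as a limit of normalised finite orbits is a familiar device for order-preserving maps [6]. Here infinitely many transitions are combined, which gives Theorem 3.1. In Section 4, we turn to the adaptive weights. We modify the cost so that all decisions of the acceptance test are known in advance, and obtain our main result, Theorem 4.1. In Theorem 4.2, we show that an affine piece in the cost is necessary for a weakly convergent example. Section 5 contains concluding remarks, and the required estimates for the heat equation are proved in the Appendix.

## 2 Formulation of the control problem and of the SQH scheme

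Let $\Omega=(0,1)$, $Q=\Omega\times(0,T)$ and $D>0$. We write $\|\cdot\|_q$ for the norm of $L^q(Q)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(Q)$. Pointwise relations are understood almost everywhere. For $u\in L^2(Q)$, let $y=Su$ be the solution to

$$y_t-Dy_{xx}=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0 .$$

The operator $S$ is injective and compact on $L^2(Q)$. Both $S$ and its adjoint $S^*$, which solves the backward equation with zero terminal value, are bounded from $L^2(Q)$ to $C(\overline Q)$. These facts follow from the standard regularity estimates [7, Section 7.1]. We put $A=S^*S$.

For a compact set $K_U\subset\mathbb R$ and a target $y_d\in L^2(Q)$, the problem considered in [5] reads

$$\min_{u\in U_{ad}}J(u):=\frac12\|Su-y_d\|_2^2+\int_Q\ell(u)\,dx\,dt,\qquad \ell(w):=\frac\alpha2w^2+\gamma g(w). \tag{1}$$

Here $U_{ad}$ is the set of measurable functions with values in $K_U$, and $g$ is non-negative and lower semi-continuous. Adding a constant to $\ell$ has no effect on what follows. Therefore, for given $\alpha\ge0$ and $\gamma>0$, every $\ell\in C^\infty(\mathbb R)$ is realised on $K_U$ by a non-negative $g\in C^\infty(\mathbb R)$, and we work with $\ell$.

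The adjoint state belonging to $u$ is $p=S^*(Su-y_d)$. Expanding the square gives

$$J(\tilde u)-J(u)=\int_Q\big(\ell(\tilde u)-\ell(u)+p\,(\tilde u-u)\big)\,dx\,dt+\frac12\|S(\tilde u-u)\|_2^2 . \tag{2}$$

Omitting the terms of the Hamiltonian that do not depend on the control, we can write [5, Algorithm 4.1] as follows.

**Algorithm 2.1** (SQH method).

1. Choose $\epsilon^0,\kappa,\eta>0$, $\sigma>1$, $\zeta\in(0,1)$ and $u^0\in U_{ad}$ with $J(u^0)<\infty$. Set $\epsilon\leftarrow\epsilon^0$ and $k\leftarrow0$.
2. With $p^k=S^*(Su^k-y_d)$, select a measurable $\tilde u$ such that
$$\tilde u(z)\in\operatorname*{argmin}_{w\in K_U}\ \big\{\ell(w)+p^k(z)\,w+\epsilon\,(w-u^k(z))^2\big\},\qquad z\in Q .$$
3. Compute $\tau=\|\tilde u-u^k\|_2^2$.
4. If $J(\tilde u)-J(u^k)>-\eta\tau$, reject the trial and set $\epsilon\leftarrow\sigma\epsilon$. Otherwise accept it and set $u^{k+1}\leftarrow\tilde u$, $\epsilon\leftarrow\zeta\epsilon$, $k\leftarrow k+1$.
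5. If $\tau<\kappa$, return $u^k$. Otherwise go to Step 2.

As in the theorems of [5], the *SQH iterates* are the infinite sequence $(u^k)$ produced by repeating Steps 2 to 4 without the stopping test.

## 3 Oscillating iterates for prescribed weights

In this section, the weights $\epsilon_k=1/(2h_k)$ are given and every trial is accepted. We fix numbers $0<\underline h\le\overline h$ and an odd function $f\in C^2(\mathbb R)$ such that

$$f=0\ \text{ on }[0,1],\qquad f>0\ \text{ on }(1,\infty),\qquad 0\le f'\le\Lambda,\qquad \overline h\Lambda\le\tfrac18 . \tag{3}$$

The step sizes $h_k\in[\underline h,\overline h]$ are arbitrary. All constants and thresholds below may depend on $f,\underline h,\overline h,D,T$, but *not on the sequence* $(h_k)$. This uniformity is needed in Section 4.

Our cost is $\ell_0(w)=-\int_0^wf$. It is even, concave and constant on $[-1,1]$. For real $u,p$ and $0<h\le\overline h$, the function $w\mapsto\ell_0(w)+pw+\frac1{2h}(w-u)^2$ is strongly convex on $\mathbb R$. Its minimiser $\tilde u=u+\delta$ is determined by

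$$\tilde u-hf(\tilde u)=u-hp. \tag{4}$$

Inserting $p=f(\tilde u)-\delta/h$ and using $0\le\int_u^{\tilde u}(f(\tilde u)-f(w))\,dw\le\Lambda\delta^2/2$, we find

$$-\frac{\delta^2}{h}\le\ell_0(\tilde u)-\ell_0(u)+p\,\delta\le-\Big(\frac1h-\frac\Lambda2\Big)\delta^2 . \tag{5}$$

Moreover, (4) gives $|\delta|\le2h|f(u)-p|$, so that

$$|\delta|\le\tfrac12\qquad\text{if }|u|\le2\text{ and }|p|\le\Lambda. \tag{6}$$

For $y_d=0$, the adjoint state is $Au$. Accordingly, we call a finite or infinite sequence $(u^k)$ an *orbit* if

$$u^k=\psi_k(u^{k+1})+h_kAu^k,\qquad\psi_k(w):=w-h_kf(w). \tag{7}$$

Each $\psi_k$ is odd, strictly increasing and 1-Lipschitz, and it satisfies $\psi_k(w)\ge\min(w,1)$.

Next, we introduce the spaces in which the orbits are constructed. The letters $m,M,m_j$ always denote powers of two. Let $V_m$ consist of the functions in $L^\infty(Q)$ obtained from their restriction to $(0,1/m)\times(0,T)$ by successive odd reflections in $x$. Equivalently, their sine series contain only the modes $\sin(l\pi x)$ with $m\mid l$. We define the Rademacher function $r_m\in V_m$ and a cone by

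$$r_m(x,t)=\operatorname{sign}\sin(m\pi x),\qquad V_m^+=\{v\in V_m:\ r_mv\ge0\}.$$

If $M\ge2m$, then $V_M\subset V_m$, and the elements of $V_M$ are odd about the midline of each cell $(i/m,(i+1)/m)\times(0,T)$.

We put $a_l=D\pi^2l^2$ for $l\in\mathbb N$, and $\mu_m=(8Dm^2)^{-2}$. Let $\omega_m\in(\frac\pi{2T},\frac\pi T)$ solve $\omega\cos\omega T+a_m\sin\omega T=0$, and define

$$\phi_m=\sin(m\pi x)\sin(\omega_m(T-t))\in V_m^+,\qquad\lambda_m=\frac1{a_m^2+\omega_m^2},$$

$$G_m=\{(x,t)\in Q:\ |\sin(m\pi x)|\ge1/m,\ \ t\le T-1/m\}.$$

Then $\|\phi_m\|_1\ge2T/\pi^2$, $|Q\setminus G_m|\le(T+1)/m$, and $cm^{-4}\le\lambda_m\le\mu_m$ with some $c>0$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *There is a constant $C$, independent of $m$, such that the following holds.*

1. *$S$ and $S^*$ preserve $V_m$ and $V_m^+$. On $V_m$, their norms with respect to $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are at most $\mu_m^{1/2}$.*
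2. *$A\phi_m=\lambda_m\phi_m$.*
3. *If $d\in V_m^+$ and $|d|\le4$, then $\|Ad\|_\infty\le C\,(d,\phi_m)^{1/6}$.*
4. *If $m$ is large and $d\in V_m^+$, then $r_mAd\ge e^{-3a_mT}(d,\phi_m)$ on $G_m$.*

From now on, $m$ is so large that $2\mu_m\le f(2)$. In particular, $2\mu_m\le\Lambda$. Let $b_m\in(1,2]$ be the smallest solution of $f(b)=2\mu_m$, and put

$$X_m=\{v\in V_m:\ |v|\le b_m\}.$$

The numbers $b_m$ decrease to $1$, and $X_M\subset X_m$ for $M\ge m$. On these sets, the recursion (7) can be solved backwards.

**Lemma 3.2.** *For every $\bar k\in\mathbb N$ and $u^{\bar k}\in X_m$, there is a unique orbit $(u^k)_{0\le k\le\bar k}$ in $X_m$ with this final value. It depends continuously on $u^{\bar k}$ in $L^\infty(Q)$. If two such orbits satisfy $u^{\bar k}-v^{\bar k}\in V_m^+$, then $u^k-v^k\in V_m^+$ for all $k\le\bar k$.*

*Proof.* Since $\psi_k$ is odd, it preserves $V_m$. Since $h_k\mu_m<1$, equation (7) is equivalent in $V_m$ to

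$$u^k=\sum_{i\ge0}(h_kA)^i\,\psi_k(u^{k+1}).$$

Continuity and preservation of the order follow from Lemma 3.1(1) and the properties of $\psi_k$. The set $X_m$ is preserved because $\psi_k(b_m)=b_m-2h_k\mu_m\le b_m(1-h_k\mu_m)$. ∎

We can now describe a single transition. Given an orbit with very fine oscillations, we construct another one that is close to $r_m$ at first and approaches the given orbit afterwards. We put

$$N_m=\lceil e^{7a_mT}\rceil .$$

**Lemma 3.3.** *There is $m_*$, and for every $m\ge m_*$ there is $M(m)\ge2m$, with the following property. Let $M\ge M(m)$ and $N_m\le k_*<\bar k$, and let $(v^k)_{0\le k\le\bar k}$ be an orbit in $X_M$. Then there is an orbit $(u^k)_{0\le k\le\bar k}$ in $X_m$ such that*

- *(a) $\|u^k-v^k\|_\infty\le m^{-5}\exp(-m^{-5}(k-k_*))$ for $k_*\le k\le\bar k$;*
- *(b) $r_mu^k\ge\min(r_mv^{k_*},1)-1/m$ for $k_*-N_m\le k\le k_*$;*
- *(c) $r_mu^k\ge1$ on $G_m$ for $0\le k\le k_*-N_m$.*

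*Proof.* We omit the index $m$ in $r,\phi,a,\lambda,G,N$, and define

$$\beta=\underline h\,m^{-60}e^{-3aT},\qquad\beta'=\tfrac18\,\beta\,e^{-3aT}\|\phi\|_1 .$$

For large $m$, we have $\beta\le m^{-5}$ and $N\underline h\beta'\ge6$. We choose $M(m)\ge 2m$ such that, for $M\ge M(m)$ and $\nu:=2\mu_M$,

$$b_M-1\le\beta/8,\qquad N\overline h\nu\le\beta/8,\qquad\nu\le\beta'/2 . \tag{8}$$

Notice that $\|Av^k\|_\infty\le\nu$ and, by symmetry, $(v^k,\phi)=0$.

*Choice of the orbit.* For $s\in[0,1]$, let $(u^k)$ be the orbit in $X_m$ with

$$u^{\bar k}=(1-s)v^{\bar k}+s\,b_mr .$$

By Lemma 3.2, the differences $d^k=u^k-v^k$ belong to $V_m^+$. They satisfy $|d^k|\le 4$ and

$$d^k=\psi_k(u^{k+1})-\psi_k(v^{k+1})+h_kAd^k. \tag{9}$$

The numbers $\xi_k=(d^k,\phi)=(u^k,\phi)\ge0$ depend continuously on $s$ and vanish for $s=0$. For $s=1$, comparison with the zero orbit gives $u^k\in V_m^+$. Then (7) yields $ru^k\ge1$ by downward induction, and hence $\xi_k\ge\|\phi\|_1$. For large $m$, we can therefore fix $s$ such that

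$$\max_{k_*\le k\le\bar k}\xi_k=m^{-60}. \tag{10}$$

*Proof of (a).* Since $f\in C^2$, $f'(1)=0$ and $\lambda\ge cm^{-4}$, we have for large $m$

$$f'(w)\le\lambda/2\qquad\text{for }|w|\le1+2m^{-5}. \tag{11}$$

Put $\vartheta=1+\underline h\lambda/2$. We claim that, with a constant $C_1$ independent of $m$,

$$\|d^k\|_\infty\le C_1m^4\xi_k^{1/6}\quad(k_*\le k\le\bar k),\qquad\xi_k\ge\vartheta\,\xi_{k+1}\quad(k_*\le k<\bar k). \tag{12}$$

For $k=\bar k$, we have $\xi_{\bar k}=sb_m\|\phi\|_1\le1$, and so $\|d^{\bar k}\|_\infty\le4s\le C\xi_{\bar k}^{1/6}$. Now let $k_*\le k<\bar k$, and assume (12) for all indices greater than $k$. By (10), $\|d^{k+1}\|_\infty\le C_1m^{-6}\le m^{-5}$ if $m$ is large. Together with (8), this shows that $u^{k+1}$ and $v^{k+1}$ take values in the range covered by (11). Testing (9) with $\phi$ gives

$$(1-h_k\lambda)\,\xi_k\ge(1-h_k\lambda/2)\,\xi_{k+1},$$

and hence $\xi_k\ge\vartheta\xi_{k+1}$. Next, (9) and Lemma 3.1(3) yield

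$$\|d^k\|_\infty\le\|d^{\bar k}\|_\infty+\overline h\sum_{i=k}^{\bar k-1}\|Ad^i\|_\infty\le C\,\xi_k^{1/6}\sum_{i\ge0}\vartheta^{-i/6}\le C'm^4\xi_k^{1/6}.$$

The constant $C'$ does not depend on $C_1$, $k$ or $m$, so (12) holds with $C_1=C'$. From (10) and (12), we obtain

$$\xi_{k_*}=m^{-60},\qquad \|d^k\|_\infty\le C_1m^{-6}\vartheta^{-(k-k_*)/6}\quad (k\ge k_*).$$

This implies (a) for large $m$.

*Proof of (b).* Let $Z^k=\min(ru^k,1)$. By (7) and $rAd^k\ge0$,

$$Z^k\ge\min\big\{1,\ Z^{k+1}+h_k(rAd^k-\nu)\big\}\ge Z^{k+1}-\overline h\nu . \tag{13}$$

Since $Z^{k_*}\ge\min(rv^{k_*},1)$, assertion (b) follows from (8).

*Proof of (c).* Let $\langle\cdot\rangle$ denote the mean with respect to the probability measure $|\phi|\,dx\,dt/\|\phi\|_1$. For large $m$, the set $G$ has probability at least $7/8$. We have $\xi_k=\|\phi\|_1\langle ru^k\rangle\ge\|\phi\|_1\langle Z^k\rangle$. Thus Lemma 3.1(4), (8) and (13) give, for $k<\bar k$, the implication

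$$\langle Z^k\rangle\ge\beta/8\quad\Longrightarrow\quad Z^k\ge\min\{1,\ Z^{k+1}+\underline h\beta'/2\}\ \text{ on }G. \tag{14}$$

We now estimate $\langle Z^{k_*}\rangle$. By (9) and Lemma 3.1(4), $rd^{k_*}\ge\underline h\,rAd^{k_*}\ge\beta$ on $G$. Reflection about the midline of each cell preserves $r$ and $|\phi|$ and reverses the sign of $v^{k_*}$. Therefore $\langle rv^{k_*}\rangle=0$, and the set $G\cap\{rv^{k_*}\le0\}$ has probability at least $3/8$. On this set, $Z^{k_*}\ge rv^{k_*}+\beta$. Everywhere else, $Z^{k_*}\ge rv^{k_*}-(b_M-1)$. It follows that

$$\langle Z^{k_*}\rangle\ge\tfrac38\beta-(b_M-1)\ge\beta/4 .$$

By (8) and (13), the hypothesis of (14) holds for $k_*-N\le k<k_*$. Since $Z^{k_*}\ge-2$ and $N\underline h\beta'/2\ge3$, we obtain $Z^{k_*-N}=1$ on $G$.

Finally, suppose that $Z^{k+1}=1$ on $G$. Then $\langle Z^{k+1}\rangle\ge\frac78-\frac28$, so $\langle Z^k\rangle\ge\frac12$ by (8) and (13). Now (14) gives $Z^k=1$ on $G$, and (c) follows by downward induction. ∎

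In the following theorem, infinitely many transitions are combined in one orbit.

**Theorem 3.1.** *Assume (3). Let $m_1\ge m_*$ and $m_{j+1}\ge M(m_j)$, and let the integers $k_j$ satisfy $k_0=0$ and $k_j\ge k_{j-1}+N_{m_j}$. Put*

$$\theta_j(k)=\exp\big(-m_j^{-5}\max(k-k_j,0)\big).$$

*Then, for every sequence $(h_k)$ in $[\underline h,\overline h]$, there is an orbit $(u^k)_{k\ge0}$ in $X_{m_1}$ such that*

$$\lim_{j\to\infty}\ \max_{k_{j-1}\le k\le k_j-N_{m_j}}\|u^k-r_{m_j}\|_1=0, \tag{15}$$

$$\liminf_{k\to\infty}\|u^k\|_1\ge T/2, \tag{16}$$

$$\Big|\int_0^1u^k(x,t)\sin(l\pi x)\,dx\Big|\le4\sum_{j:\,m_j\le l}\theta_j(k)\qquad(k\ge0,\ l\ge1). \tag{17}$$

*In particular, $u^k\rightharpoonup0$ in $L^2(Q)$, and no subsequence converges in $L^1(Q)$.*

*Proof.* Fix $n\in\mathbb N$ and put $\bar k=k_n+1$. We start from the zero orbit $u_{n+1}^k=0$. For $j=n,\dots,1$, we apply Lemma 3.3 to $(u_{j+1}^k)$ with $m=m_j$, $M=m_{j+1}$ and $k_*=k_j$. This gives an orbit $(u_j^k)$ in $X_{m_j}$. We denote the last of these orbits by $w_n^k:=u_1^k$, and derive bounds for it that do not depend on $n$.

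The function $\Theta(k)=\sum_{i\ge1}m_i^{-5}\theta_i(k)$ decreases to zero by dominated convergence. By (a),

$$\|w_n^k-u_j^k\|_\infty\le\Theta(k)\qquad(j\le n,\ \ k_{j-1}\le k\le\bar k). \tag{18}$$

Using (c) and $|u_j^k|\le b_{m_j}$, we obtain for $j\le n$ and $k_{j-1}\le k\le k_j-N_{m_j}$ that

$$\|w_n^k-r_{m_j}\|_1\le\varepsilon_j:=T\,\Theta(k_{j-1})+T(b_{m_j}-1)+3(T+1)/m_j, \tag{19}$$

where $\varepsilon_j\to0$.

Next, let $j<n$ and $k_j-N_{m_j}\le k\le k_j$. Property (c) at level $j+1$ gives $r_{m_{j+1}}u_{j+1}^{k_j}\ge1$ on $G_{m_{j+1}}$. By (b), it follows that $|u_j^k|\ge1-1/m_j$ on $G_{m_{j+1}}\cap\{r_{m_j}=r_{m_{j+1}}\}$. With (18), we arrive at

$$\|w_n^k\|_1\ge\Big(1-\frac1{m_j}\Big)\Big(\frac T2-\frac{T+1}{m_{j+1}}\Big)-T\,\Theta(k). \tag{20}$$

Furthermore, $w_n^k=\sum_{j\le n}(u_j^k-u_{j+1}^k)$. The $j$-th term belongs to $V_{m_j}$ and is bounded by $4\theta_j(k)$. Hence $w_n^k$ satisfies (17).

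It remains to let $n\to\infty$. Since $A$ is compact, there is a subsequence along which $Aw_n^k$ converges in $L^2(Q)$ for every $k$. Fix $k$, and take $j$ with $k_{j-1}>k$. For $n,n'\ge j$, equation (7), the Lipschitz bound for the functions $\psi_i$, and (19) at the index $k_{j-1}$ give

$$\|w_n^k-w_{n'}^k\|_1\le2\varepsilon_j+\overline h\sum_{i=k}^{k_{j-1}-1}\|Aw_n^i-Aw_{n'}^i\|_1 .$$

Letting first $n,n'\to\infty$ and then $j\to\infty$, we see that $(w_n^k)_n$ is a Cauchy sequence in $L^1(Q)$ along this subsequence. Being uniformly bounded, it also converges in $L^2(Q)$. The limits $u^k\in X_{m_1}$ form an orbit and inherit (17), (19) and (20). This proves (15), (16) and (17).

By (17), every sine coefficient of the bounded sequence $(u^k)$ tends to zero uniformly in $t$. Thus $u^k\rightharpoonup0$, and (16) excludes a subsequence converging in $L^1(Q)$. ∎

For constant $h_k$, the next statement concerns the proximal gradient method.

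**Corollary 3.1.** *Assume (3), and consider (1) with $\ell=\ell_0$, $y_d=0$ and $K_U\supset[-2,2]$. Let $h_k\in[\underline h,\overline h]$, and let $u^{k+1}$ be obtained from $u^k$ by Step 2 with $\epsilon=1/(2h_k)$. Then there is $u^0\in U_{ad}$ for which the iterates are uniquely determined, converge weakly to zero, and have no accumulation point in $L^1(Q)$. Given any sequence $c_k\to0$, one can achieve in addition that $J(u^k)-\lim_iJ(u^i)\ge c_k$ for all large $k$.*

*Proof.* Take the orbit of Theorem 3.1. By (4), $u^{k+1}(z)\in[-2,2]$ is the unique minimiser in Step 2, even over $\mathbb R$. This proves the first assertion.

By (2), (5) and Lemma 3.1(1), we have $J(u^k)-J(u^{k+1})\ge\|u^{k+1}-u^k\|_2^2/(2\overline h)$. By (15), the squared $L^2$ distance between the iterates with indices $k_j-N_{m_j}$ and $k_j$ tends to $2T$. For large $j$, the Cauchy–Schwarz inequality therefore gives

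$$J(u^k)-\lim_iJ(u^i)\ge\frac T{2\overline hN_{m_j}}\qquad(k\le k_{j-1}).$$

It suffices to choose each $k_j$, $j\ge1$, so large that $c_k\le T/(2\overline hN_{m_{j+2}})$ for all $k\ge k_j$. ∎

On $K_U=[-2,2]$, a possible cost is $\ell_0(w)=-\max(|w|-1,0)^4$, provided that $\overline h$ is small. This cost is semi-algebraic. On every fixed grid, the proximal gradient method with a sufficiently small step size therefore converges from every initial guess [1, Section 5]. Corollary 3.1 shows that, in function space, not even a subsequence need converge strongly.

## 4 The SQH scheme with adaptive weights

In Algorithm 2.1, the weights depend on the iterates, whereas the orbit of Theorem 3.1 depends on all future weights. To remove this circularity, we place the orbit in a short final time interval. On an initial time interval, the control rests at a bound, from which it jumps when $\epsilon$ falls below a threshold. Such a jump causes a rejection. The influence of the orbit on the threshold turns out to be summable over the iterations, so the threshold can be placed where this influence never changes a decision.

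**Theorem 4.1.** *Let $T,D,\gamma>0$ and $\alpha\ge0$, and let $K_U$ be a compact interval of length $|K_U|>0$. Let $\epsilon^0,\eta>0$, $\sigma>1$ and $\zeta\in(0,1)$ be arbitrary. Then there are a non-negative $g\in C^\infty(\mathbb R)$, a target $y_d\in C(\overline Q)$ and controls $u^0,\bar u\in U_{ad}$ with the following properties.*

1. *The SQH iterates starting from $u^0$ do not depend on the selection made in Step 2, and the weights remain in a compact subset of $(0,\infty)$.*
2. *The iterates satisfy*
$$u^k\rightharpoonup\bar u\ \text{ in }L^2(Q),\qquad\liminf_{k\to\infty}\|u^k-\bar u\|_1\ge\frac{T\,|K_U|}{360}.$$
*In particular, no subsequence converges almost everywhere or in any $L^q(Q)$, $1\le q\le\infty$.*
3. *The controls returned by Algorithm 2.1 satisfy the same two relations as $\kappa\to0$.*
4. *If $T$ is below a positive bound depending only on $\epsilon^0,\zeta,\eta$, then problem (1) has a unique solution.*

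*Proof.* For $c>0$, consider the substitution

$$u=c\hat u+c_0,\qquad \ell(w)=c^2\hat\ell\big((w-c_0)/c\big),\qquad y_d=c\hat y_d+c_0S1 .$$

It multiplies $J$ and $\tau$ by $c^2$ and leaves Steps 2 to 4 invariant. We may therefore assume $K_U=[-4,5]$. We split $Q$ into

$$Q_1=\Omega\times(0,\tfrac T4),\qquad Q_2=\Omega\times(\tfrac T4,\tfrac{19T}{20}),\qquad Q_3=\Omega\times(\tfrac{19T}{20},T).$$

Let $\bar u$ equal $-4$, $5$ and $0$ on $Q_1$, $Q_2$ and $Q_3$, respectively, and put $y_d=S\bar u$.

*Choice of the frequencies.* Define

$$\epsilon_-=\min(\epsilon^0,\zeta\eta/2),\quad\epsilon_+=\max(\epsilon^0,\sigma\eta),\quad\underline h=\frac1{2\epsilon_+},\quad\overline h=\frac1{2\epsilon_-},\quad\Lambda=\frac{\epsilon_-}4\le\frac\eta8 .$$

Let $f$ be the odd function with $f=0$ on $[0,1]$ and $f(w)=\Lambda e^{-1/(w-1)}$ for $w>1$. It is of class $C^\infty$, satisfies (3), and is bounded by $\Lambda$.

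We use Section 3 on the cylinder $Q_3$, whose height is $T/20$. Thus, in this proof, $N_m=\lceil e^{7a_mT/20}\rceil$. For $m_1\ge m_*$, choose $m_{j+1}\ge M(m_j)$ and $k_j=k_{j-1}+N_{m_j}$, and define

$$\rho_k=8T^2\sum_{j\ge1}\theta_j(k)\sum_{l\ge m_j}e^{-a_lT/2}.$$

We have $\sum_k\theta_j(k)\le k_j+1+m_j^5$ and $k_j\le m_jN_{m_j}$. Consequently,

$$\sum_{k\ge0}\rho_k\le C\sum_{j\ge1}m_j^5\,e^{-3a_{m_j}T/20},$$

where $C$ depends only on $D$ and $T$. The right-hand side tends to zero as $m_1\to\infty$.

Each of the sets

$$W_k=\{\epsilon^0\zeta^k\sigma^i:\ i\in\mathbb N_0\}\cap[\epsilon_-,\epsilon_+]$$

has at most $n_0=1+\log(\epsilon_+/\epsilon_-)/\log\sigma$ elements. We fix $m_1$ so large that $4n_0\sum_k\rho_k<\eta/10$. In particular, $2\rho_k<\eta/20$ for all $k$.

*Choice of the threshold and of the orbit.* The closed intervals of radius $2\rho_k$ around the points of $W_k$, $k\ge0$, have total length less than $\eta/10$. Hence there is $\epsilon_*\in[\frac35\eta,\frac7{10}\eta]$ such that

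$$|\epsilon-\epsilon_*|>2\rho_k\qquad\text{for all }k\ge0\text{ and }\epsilon\in W_k. \tag{21}$$

Consider the following *threshold rule*, started at $\epsilon^0$: if $\epsilon>\epsilon_*$, accept and multiply $\epsilon$ by $\zeta$; otherwise, reject and multiply $\epsilon$ by $\sigma$. This rule stays in $[\epsilon_-,\epsilon_+]$ and accepts infinitely often. After exactly $k$ acceptances, its weight belongs to $W_k$. Let $\epsilon_0,\epsilon_1,\dots$ be the accepted weights, and put $h_k=1/(2\epsilon_k)$.

Let $(v^k)$ be the orbit on $Q_3$ given by Theorem 3.1 for these step sizes. We extend it by zero to $Q$ and put

$$u^k=\bar u+v^k .$$

The corresponding adjoint state is $p^k=Av^k$. Since $Sv^k$ vanishes for $t\le19T/20$, the restriction of $p^k$ to $Q_3$ is the adjoint state that occurs in (7) for the cylinder $Q_3$. Lemma 3.1(1), applied on $Q$, gives

$$|p^k|\le2\mu_{m_1}\le f(2)\le\Lambda\qquad\text{on }Q. \tag{22}$$

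Let $v_l^k(t)$ and $p_l^k(t)$ be the coefficients of $\sin(l\pi x)$ in $v^k$ and $p^k$. For $t\le T/4$, we have

$$p_l^k(t)=\int_{19T/20}^Te^{-a_l(s-t)}\int_{19T/20}^se^{-a_l(s-t')}v_l^k(t')\,dt'\,ds .$$

The modulus of this expression is at most $T^2e^{-a_lT/2}\|v_l^k\|_\infty$. Summing over $l$ and using (17), we obtain

$$|p^k|\le\rho_k\qquad\text{on }Q_1. \tag{23}$$

*Choice of the cost.* Take a non-negative $\chi\in C^\infty(\mathbb R)$ with $\chi(-4+\delta)=1+\delta$ for $0\le\delta\le\frac12$ and $\chi=0$ on $[-3,\infty)$. For $s\ge\Lambda$, let

$$\ell=\ell_0+s\chi,\qquad E(s)=\max_{1/2\le\delta\le9}\frac{\ell(-4)-\ell(-4+\delta)}{\delta^2}.$$

For $s=\Lambda$, the numerator is at most $\Lambda$ if $\delta\le8$, and at most $2\Lambda$ if $8\le\delta\le9$. Hence $E(\Lambda)\le4\Lambda<\epsilon_*$. The function $E$ is continuous, and the choice $\delta=1$ shows that it tends to infinity. We fix $s>\Lambda$ with $E(s)=\epsilon_*$. This defines $\ell$, and hence $g$ as explained in Section 2.

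*The algorithm follows the threshold rule.* Consider a trial at $u^k$ with a weight $\epsilon\in W_k$. Write $\tilde u=u^k+\delta$ and $\tau_i=\int_{Q_i}\delta^2$.

On $Q_3$, the minimiser for the cost $\ell_0$ is given by (4) with $h=1/(2\epsilon)$. By (6) and (22), it satisfies $|\delta|\le\frac12$, so it lies in $K_U$ at a point where $\chi$ vanishes. Since $\chi\ge0$, it is also the unique minimiser for $\ell$. Thus (5) holds on $Q_3$ with $\ell$ in place of $\ell_0$, and $\tau_3\le T/80$.

On $Q_2$, the function minimised in Step 2 with the cost $\ell_0$ is strictly convex. Its derivative at $w=5$ is $p^k-f(5)\le0$. Since $\chi\ge0=\chi(5)$, the unique minimiser for $\ell$ is $5$. Thus $\delta=0$ on $Q_2$.

At a point of $Q_1$, Step 2 minimises $\Delta(\delta)+\epsilon\delta^2$ over $0\le\delta\le9$, where

$$\Delta(\delta)=\ell(-4+\delta)-\ell(-4)+p^k\delta .$$

For $0<\delta\le\frac12$, we have $\Delta(\delta)\ge(s-\Lambda)\delta>0$. By (23),

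$$\Big|\max_{1/2\le\delta\le9}\frac{-\Delta(\delta)}{\delta^2}-\epsilon_*\Big|\le2\rho_k . \tag{24}$$

In view of (21), only two cases can occur.

Suppose first that $\epsilon>\epsilon_*+2\rho_k$. Then $\delta=0$ is the unique minimiser on $Q_1$. The update is therefore supported in $Q_3$, and it belongs to $V_{m_1}$ by (4). From (2), (5) and Lemma 3.1(1), we get

$$J(\tilde u)-J(u^k)\le\Big(-2\epsilon+\frac\Lambda2+\frac{\mu_{m_1}}2\Big)\tau\le\Big(-\frac65\eta+\frac18\eta\Big)\tau\le-\eta\tau .$$

The trial is accepted.

Suppose now that $\epsilon<\epsilon_*-2\rho_k$. By (24), the minimum is negative at every point of $Q_1$. Hence every minimiser satisfies $\delta>\frac12$, which gives $\tau_1\ge T/16$. Moreover, $\Delta(\delta)\ge-(\epsilon_*+2\rho_k)\delta^2\ge-\frac34\eta\delta^2$. From (2) and (5), we get

$$J(\tilde u)-J(u^k)+\eta\tau\ge\frac\eta4\tau_1+(\eta-2\epsilon)\tau_3\ge\frac{\eta T}{64}-\frac{\eta T}{200}>0 .$$

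The trial is rejected, whichever minimisers are selected.

By induction over the trials, Algorithm 2.1 takes the same decisions as the threshold rule. The trial accepted at $u^k$ has the weight $\epsilon_k$, and it equals $u^{k+1}$ by (4) and (7). This proves assertion 1. Assertion 2 follows from Theorem 3.1 on $Q_3$, which gives $\liminf_k\|v^k\|_1\ge T/40=9T/360$.

*The stopping test.* The values of $\tau$ in the accepted trials are summable, because $J$ is bounded below. Hence the algorithm stops for every $\kappa>0$. On the other hand, every trial has $\tau>0$. For rejected trials this was shown above. If an accepted trial had $\tau=0$, then $f(v^k)=p^k$ on $Q_3$, and the orbit would be constant from the index $k$ on, contrary to assertion 2. Consequently, the index of the returned iterate tends to infinity as $\kappa\to0$. This proves assertion 3.

*Solvability.* The concavity of $\ell_0$ gives, on $K_U$,

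$$\ell(w)\ge\ell_0(w)\ge\ell(5)+c_1(5-w),\qquad c_1:=\tfrac19\big(\ell_0(-4)-\ell_0(5)\big)>0 .$$

The number $c_1$ depends only on $\Lambda$. By the maximum principle for the heat equation, the adjoint state $A(5-\bar u)$ of the constant control $5$ is bounded by $9T^2$. If $9T^2\le c_1$, then (2) gives $J(u)-J(5)\ge\frac12\|S(u-5)\|_2^2$ for all $u\in U_{ad}$. Since $S$ is injective, assertion 4 follows. ∎

The weak limit in Theorem 4.1 has the adjoint state zero and satisfies the first-order variational inequality, because $\ell'(-4)>0$, $\ell'(5)<0$ and $\ell'(0)=0$. The states converge to $y_d$ in $L^2(Q)$, and the adjoint states converge uniformly. Thus convergence of the states, of the adjoint states and of the objective values does not imply that the controls have a strong accumulation point.

Our last theorem shows that the construction needs an affine piece in the cost. It applies also to discontinuous costs. The pointwise summability used in its proof was observed for the proximal gradient method in [11].

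**Theorem 4.2.** *Let $K_U$ be compact, and let $\ell:K_U\to\mathbb R$ be lower semi-continuous and not affine on any interval of positive length contained in $K_U$. If the whole sequence of SQH iterates for (1) converges weakly in $L^2(Q)$, then it converges almost everywhere and in $L^q(Q)$ for every $q<\infty$.*

*Proof.* By the minimality in Step 2, the integrand in (2) is at most $-\epsilon(\tilde u-u^k)^2$. A trial is therefore accepted whenever $\epsilon\ge\eta+\frac12\|S\|^2$; compare [5, Lemma 4.2]. Hence the weights are bounded by some $\bar\epsilon$.

The acceptance test gives $\sum_k\|u^{k+1}-u^k\|_2^2<\infty$, so $u^{k+1}(z)-u^k(z)\to0$ for almost every $z$. For such $z$, the accumulation points of $(u^k(z))$ form an interval $I\subset K_U$. Since $S$ is compact, $p^k$ converges uniformly to some $\bar p$.

Put $\varphi(w)=\ell(w)+\bar p(z)w$, and let $v,w\in I$. Step 2 gives

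$$\ell(u^{k+1}(z))+p^k(z)u^{k+1}(z)\le\ell(v)+p^k(z)v+\bar\epsilon\,(v-u^k(z))^2 .$$

Along a subsequence with $u^k(z)\to w$, lower semi-continuity yields $\varphi(w)\le\varphi(v)+\bar\epsilon(v-w)^2$. Exchanging $v$ and $w$, we find $|\varphi(v)-\varphi(w)|\le\bar\epsilon(v-w)^2$. Thus $\varphi$ is constant on $I$, that is, $\ell$ is affine on $I$. By assumption, $I$ is a single point. Convergence in $L^q(Q)$ follows by dominated convergence. ∎

In particular, the cost $\ell$ in Theorem 4.1 cannot be both real analytic and non-affine. Theorem 4.2 also covers the discontinuous costs used in the experiments of [5] whenever $\alpha>0$.

## 5 Conclusion

It was shown that the statement on accumulation points in [5, Theorem 4.2] cannot be strengthened to include their existence. This holds for the one-dimensional heat equation with constant bounds and a $C^\infty$ cost, and no choice of $\epsilon^0$, $\sigma$, $\zeta$ and $\eta$ made independently of the cost avoids it. The cause is a flat part of the cost adjoined by concave parts. The concave parts amplify fine structure contained in the initial guess, and the flat part lets the control pass from one pattern to the next with an arbitrarily small decrease of the objective.

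For costs without affine pieces, weak convergence of the whole sequence was shown to imply strong convergence. The results do not decide whether, for such costs, a sequence of SQH iterates that fails to converge weakly must still have a strong accumulation point.

## Appendix: Proof of Lemma 3.1

(1) The sine expansion shows that $S$ preserves $V_m$. On the cell $(0,1/m)\times(0,T)$, the function $Sv$, $v\in V_m$, solves the heat equation with homogeneous Dirichlet conditions. The maximum principle shows that $S$ preserves $V_m^+$. Comparison with $\|v\|_\infty\,x(1/m-x)/(2D)$ gives the bound $1/(8Dm^2)$ in $L^\infty$. On the $l$-th sine coefficient, $S$ acts by convolution with $e^{-a_lt}$. This gives the bound $1/a_m\le1/(8Dm^2)$ in $L^2$. The statements for $S^*$ follow by reversing time.

In the rest of the proof, we omit the index $m$.

(2) Let

$$y=\sin(m\pi x)\,\big[\omega\cos(\omega(T-t))+a\sin(\omega(T-t))\big].$$

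Then $-\phi_t-D\phi_{xx}=y$ and $\phi(\cdot,T)=0$, so $S^*y=\phi$. Further, $y_t-Dy_{xx}=(a^2+\omega^2)\phi$, and $y(\cdot,0)=0$ by the choice of $\omega$. Hence $S\phi=\lambda y$ and $A\phi=\lambda\phi$.

(3) Let $s>0$. If $|\phi|<s^2$ at some point, then one of the two factors of $\phi$ has modulus less than $s$ there. The set of such points has measure at most $3Ts$. Therefore

$$\|d\|_1\le s^{-2}(d,\phi)+12Ts .$$

For $d\ne0$, we take $s=(d,\phi)^{1/3}$. The assertion follows from $\|Ad\|_\infty\le C\|d\|_2\le2C\|d\|_1^{1/2}$.

(4) By symmetry, it suffices to work in the first cell. Its Dirichlet heat kernel is non-negative [8] and is given by

$$\Gamma(s,x,x')=2m\sum_{l\ge1}e^{-l^2as}\sin(lm\pi x)\sin(lm\pi x') .$$

We have $|\sin(l\xi)|\le l|\sin\xi|$ and $\sum_{l\ge2}l^2e^{1-l^2}<\frac12$. Hence

$$\Gamma(s,x,x')\ge m\,e^{-as}\sin(m\pi x)\sin(m\pi x')\qquad\text{if }as\ge1 .$$

By the semigroup property, $A$ has on this cell the kernel

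$$\mathcal A(x,t,x',t')=\int_{\max(t,t')}^T\Gamma(2s-t-t',x,x')\,ds .$$

Let $(x,t)\in G$, and let $m$ be so large that $a\ge m$. On the upper half of the interval of integration,

$$1/a\le1/m\le T-t\le2s-t-t'\le2T .$$

The length of this half is

$$\tfrac12\min(T-t,T-t')\ge\frac{T-t'}{2mT}\ge\frac{\sin(\omega(T-t'))}{2\pi m}.$$

Using also $\sin(m\pi x)\ge1/m$, we obtain

$$\mathcal A(x,t,x',t')\ge\frac{e^{-2aT}}{2\pi m}\,\phi(x',t').$$

The integral of $d\phi$ over one cell is $(d,\phi)/m$. Thus $rAd\ge e^{-2aT}(d,\phi)/(2\pi m^2)$ on $G$. This implies the assertion for large $m$. ∎

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[2] J. M. Ball and Y. Şengül. Quasistatic nonlinear viscoelasticity and gradient flows. *Journal of Dynamics and Differential Equations*, 27:405–442, 2015.

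[3] H. H. Bauschke and T. T. Tung. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829, 2026.

[4] J. F. Bonnans. On an algorithm for optimal control using Pontryagin's maximum principle. *SIAM Journal on Control and Optimization*, 24(3):579–588, 1986.

[5] T. Breitenbach and A. Borzì. A sequential quadratic Hamiltonian method for solving parabolic optimal control problems with discontinuous cost functionals. *Journal of Dynamical and Control Systems*, 25, 2019. doi:10.1007/s10883-018-9419-6. Results are cited with the numbering of the preprint.

[6] E. N. Dancer and P. Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. *Journal für die reine und angewandte Mathematik*, 419:125–139, 1991.

[7] L. C. Evans. *Partial Differential Equations*. American Mathematical Society, Providence, RI, 1998.

[8] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, Englewood Cliffs, NJ, 1964.

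[9] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57(1):35–61, 2004.

[10] I. A. Krylov and F. L. Chernous'ko. On a method of successive approximations for the solution of problems of optimal control. *USSR Computational Mathematics and Mathematical Physics*, 2(6):1371–1382, 1963.

[11] C. Natemeyer and D. Wachsmuth. A proximal gradient method for control problems with non-smooth and non-convex control cost. *Computational Optimization and Applications*, 80(2):639–677, 2021.

[12] S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281, 2023.

[13] Y. Sakawa and Y. Shindo. On global convergence of an algorithm for optimal control. *IEEE Transactions on Automatic Control*, 25(6):1149–1153, 1980.

[14] D. Wachsmuth. Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. *SIAM Journal on Control and Optimization*, 57(2):854–879, 2019.
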